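# A short convergence proof for a conjugate gradient method with a restart direction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global convergence theorem for the LLYZ conjugate gradient method of Li, Li, Yang and Zhang. The objective function is bounded below and has a Lipschitz gradient near the initial level set. The proof covers all strong Wolfe parameters $0<\delta<\sigma<1$, provided the search directions are descent directions. This is automatic for $\sigma\le 1/2$, and an example with $\sigma=0.9$ shows that it cannot be dropped in general. One product of sines controls both the restarts and the lengths of the directions. The proof needs no sufficient descent bound, no expansion of $\|d_k\|^2$ and no comparison with the harmonic series.

**Keywords:** unconstrained optimization; conjugate gradient method; restart direction; strong Wolfe line search; global convergence

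**Mathematics Subject Classification:** 65K10, 90C06, 90C30

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A conjugate gradient method for minimizing $f$ generates the points
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k\ge0. \tag{1.1}$$
Writing $g_k=g(x_k)$, it takes $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The Fletcher–Reeves (FR) method [1] uses $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$. The step-length $\alpha_k>0$ is usually required to satisfy the strong Wolfe conditions
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{1.2}$$
where $0<\delta<\sigma<1$.

In 1970, Zoutendijk [2] proved that the FR method converges with exact line searches. In 1985, Al-Baali [3] proved convergence under (1.2) with $\sigma<1/2$, and Gilbert and Nocedal [4] extended this to all $|\beta_k|\le\beta_k^{FR}$. Their argument has four steps:

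1. Bound $-g_k^Td_k/\|g_k\|^2$ between two positive constants.
2. Expand $\|d_k\|^2$ and estimate the cross term.
3. Deduce that $\|d_k\|^2/\|g_k\|^4$ grows at most linearly if the gradients stay away from zero.
4. Compare Zoutendijk's series with the harmonic series.

Liu, Han and Yin [5] reached $\sigma=1/2$. Dai and Yuan [6] and Dai et al. [7] replaced sufficient descent by descent, through estimates on consecutive iterations. In 2026, Lucambio Pérez and Prudente [8] extended this theory to vector optimization. Their Theorem 4.3 absorbs the cross term into a convergent product and then follows steps 3 and 4.

In 2023, Li, Li, Yang and Zhang [9] introduced the LLYZ method. Its parameter and direction are
$$\beta_k^{LLYZ}=\frac{\|g_k\|^2-\mu_1\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}}{\|g_{k-1}\|^2+\mu_2|g_k^Td_{k-1}|}, \tag{1.3}$$
$$d_k=\begin{cases}-g_k,&k=0,\\[2pt] -g_k+\beta_k^{LLYZ}d_{k-1},&k\ge1,\ g_k^Tg_{k-1}\ge0\quad\text{(conjugate step)},\\[2pt] -g_k+\xi\dfrac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}g_{k-1},&k\ge1,\ g_k^Tg_{k-1}<0\quad\text{(restart)},\end{cases} \tag{1.4}$$
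where $\mu_1\in[0,1]$, $\mu_2>0$ and $\xi\in(0,1)$. Their main theorem [9, Theorem 2.1] states that $\liminf\|g_k\|=0$ under Assumptions (H1) and (H2) below. It is posed for $0<\delta<\sigma<1$, with the $d_k$ understood to be descent directions. Its proof follows the four steps above and relies on a lemma of [4] that requires $\sigma<1/2$.

We prove the theorem for descent directions and the whole range of $\sigma$. Let $\theta_k$ be the angle between $-g_k$ and $d_k$. A restart forces $\sin\theta_k\le\xi$, while a conjugate step multiplies $\|d_k\|/\|g_k\|^2$ by at most $1/\sin\theta_k$. If the method failed to converge, a tail of the product $\prod\sin\theta_k$ would exceed $\xi$. The restarts would then stop and $\|d_k\|/\|g_k\|^2$ would stay bounded, which contradicts the line search at once.

The ingredients are classical. Lemma 2.3 is Zoutendijk's condition [2], and Lemma 2.2 is a weak form of Al-Baali's induction. The inequality between consecutive iterations in (2.2) is the one exploited in [3, 6, 7]. Powell [10] used the triangle formed by $-g_k$ and $d_k$ for exact line searches, and the inequality $\|d_k\|\sin\theta_k\le|\beta_k|\|d_{k-1}\|$ is equivalent to the completion of a square in Dai and Yuan [11]. Our contribution is to multiply these inequalities, so that one product replaces the four steps and also disposes of the restarts. We are not aware of an earlier proof along these lines.

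Section two states the algorithm and proves the theorem. Section three shows that the theorem fails if uphill directions are admitted. Section four concludes.

## 2. LLYZ algorithm and its global convergence

The method of [9] runs as follows.

**Algorithm: LLYZ**

**Step 0.** Choose $x_0\in\mathbb R^n$, $\mu_1\in[0,1]$, $\mu_2>0$, $\xi\in(0,1)$, $0<\delta<\sigma<1$ and $\varepsilon\ge0$. Put $k=0$.

**Step 1.** Stop if $\|g_k\|\le\varepsilon$.

**Step 2.** Form $d_k$ from (1.3) and (1.4).

**Step 3.** Find $\alpha_k>0$ satisfying (1.2), and form $x_{k+1}$ from (1.1).

**Step 4.** Increase $k$ by one and return to Step 1.

We consider an infinite run, so that $g_k\ne0$ for all $k$, and we write
$$r_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad v_k=\frac{\|d_k\|}{\|g_k\|^2}.$$
Thus $d_k$ is a descent direction exactly when $r_k>0$. The first lemma contains all that we need from (1.3) and (1.4).

**Lemma 2.1.** At a restart,
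$$\|g_k+d_k\|\le\xi\|g_k\|. \tag{2.1}$$
At a conjugate step,
$$\|g_k+d_k\|\le\|g_k\|^2v_{k-1}\qquad\text{and}\qquad|1-r_k|\le\sigma|r_{k-1}|. \tag{2.2}$$

*Proof.* The Cauchy–Schwarz inequality gives (2.1). At a conjugate step, $0\le g_k^Tg_{k-1}\le\|g_k\|\|g_{k-1}\|$, so the numerator of (1.3) lies in $[0,\|g_k\|^2]$. Hence $g_k+d_k=\beta_k^{LLYZ}d_{k-1}$ with $0\le\beta_k^{LLYZ}\le\|g_k\|^2/\|g_{k-1}\|^2$. Taking norms gives the first inequality in (2.2). Taking the inner product with $g_k$ and using (1.2) gives
$$|1-r_k|=\frac{|g_k^T(g_k+d_k)|}{\|g_k\|^2}\le\frac{|g_k^Td_{k-1}|}{\|g_{k-1}\|^2}\le\sigma|r_{k-1}|.\qquad\square$$

**Lemma 2.2.** If $\sigma\le1/2$, then every $d_k$ is a descent direction.

*Proof.* We show by induction that $|1-r_k|<1$, starting from $r_0=1$. At a restart, (2.1) gives $|1-r_k|\le\xi<1$. At a conjugate step, (2.2) gives $|1-r_k|\le\sigma|r_{k-1}|<2\sigma\le1$. $\square$

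The assumptions on $f$ are those of [9], except that (H1) asks only for a lower bound.

**Assumption:**

**(H1)** $f$ is bounded below on $\Lambda=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$.

**(H2)** There are a neighborhood $U$ of $\Lambda$ and a constant $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in U$.

For a descent direction $d_k$, let $\theta_k\in[0,\pi/2)$ be the angle between $-g_k$ and $d_k$. We include the standard proof of Zoutendijk's condition.

**Lemma 2.3.** [2] If (H1) and (H2) hold and every $d_k$ is a descent direction, then
$$\sum_{k=0}^\infty\|g_k\|^2\cos^2\theta_k<\infty. \tag{2.3}$$

*Proof.* By (1.2), $f(x_k)$ decreases, so every $x_k$ lies in $\Lambda$. By (1.2) and (H2),
$$(1-\sigma)|g_k^Td_k|\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2.$$
Therefore
$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k|g_k^Td_k|\ge\frac{\delta(1-\sigma)}{L}\|g_k\|^2\cos^2\theta_k.$$
Sum over $k$ and apply (H1). $\square$

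We come to the main theorem.

**Theorem 2.1.** Let (H1) and (H2) hold, and let $\{x_k\}$ be an infinite sequence generated by the LLYZ algorithm with any parameters allowed in Step 0. Suppose that every $d_k$ is a descent direction, which is automatic when $\sigma\le1/2$. Then
$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* The distance between the points $-g_k$ and $d_k$ is at least the distance from either one to the line spanned by the other. So $\|g_k+d_k\|$ is at least $\|g_k\|\sin\theta_k$ and at least $\|d_k\|\sin\theta_k$. By Lemma 2.1,
$$\sin\theta_k\le\xi\ \text{ at a restart},\qquad v_k\sin\theta_k\le v_{k-1}\ \text{ at a conjugate step}. \tag{2.4}$$

Suppose that $\liminf\|g_k\|>0$. By (2.3), there is a $K$ with $\sum_{j>K}\cos^2\theta_j<1-\xi^2$. Since $\prod(1-a_j)\ge1-\sum a_j$ for $a_j\in[0,1]$, taking $a_j=\cos^2\theta_j$ gives
$$\sin\theta_{K+1}\cdots\sin\theta_k>\xi\qquad\text{for all }k>K. \tag{2.5}$$
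In particular each factor exceeds $\xi$, so by (2.4) all steps after $K$ are conjugate steps. Chaining the second inequality in (2.4) and using (2.5), we get $v_k\le v_K/\xi$ for $k>K$. Hence, by (2.3),
$$r_k=v_k\,\|g_k\|\cos\theta_k\longrightarrow0.$$
Letting $k\to\infty$ in $|1-r_k|\le\sigma|r_{k-1}|$ now gives $1\le0$, a contradiction. $\square$

**Remark 2.1.** The only property of $\beta_k^{LLYZ}$ that the proof needs is $|\beta_k|\le\beta_k^{FR}$. With the restarts omitted and any $\xi\in(0,1)$ fixed in (2.5), the same lines prove the theorems of Al-Baali and of Gilbert and Nocedal quoted in the introduction.

**Remark 2.2.** The experiments in [9] take $\mu_2=1.5$ and use the standard Wolfe line search, in which the second condition of (1.2) is weakened to $g_{k+1}^Td_k\ge\sigma g_k^Td_k$. Our proof covers that search whenever $\mu_2>1$. As in Dai and Wen [12], the denominator of (1.3) gives
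$$|1-r_k|=\frac{\beta_k^{LLYZ}|g_k^Td_{k-1}|}{\|g_k\|^2}\le\frac1{\mu_2}$$
at a conjugate step. Together with (2.1), this yields $r_k\ge1-\max\{\xi,1/\mu_2\}>0$ for all $k$. So every direction is a descent direction and $r_k\to0$ is impossible. The derivation of $r_k\to0$ used only the standard Wolfe conditions.

## 3. An example with uphill directions

Because of its absolute values, (1.2) can hold along an uphill direction. The following example shows that the descent requirement cannot be removed from Theorem 2.1. It also shows that the descent statement [9, Lemma 2.3] needs a restriction on the parameters. It plays no part in the proof above.

**Proposition 3.1.** Let $\mu_1=1$, $\mu_2=0.1$, $\sigma=0.9$, $\delta\in(0,\sigma)$ and $\xi\in(0,1)$. There is a smooth bounded function $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient, and an infinite sequence satisfying (1.1)–(1.4) with all $\alpha_k>0$, such that $\|g_k\|\ge6$ for all $k$.

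*Proof.* We prescribe the gradients first and construct $f$ afterwards. Let
$$g_0=(6,0),\qquad g_1=(5,12),\qquad g_2=(-12,5),\qquad g_3=\tfrac6{13}g_2.$$
Consecutive inner products are $30$, $0$ and $78$, so there is no restart. Formulas (1.3) and (1.4) give
$$d_0=(-6,0),\qquad d_1=(-21,-12),\qquad d_2=-g_2+\tfrac{845}{941}d_1,\qquad d_3=-g_3.$$
For $k=0,1,2$, the values of $g_k^Td_k$ are $-36$, $-249$ and $\frac{3211}{941}>0$. The ratios $|g_{k+1}^Td_k|/|g_k^Td_k|$ are $\frac56$, $\frac{192}{249}$ and $\frac6{13}$, all less than $\sigma$.

Let $Q$ be the reflection in the line spanned by $p=(1,5)$. Then $Qg_0=g_3$ and $Qd_0=d_3$. Extend the sequences by $g_{k+3}=Qg_k$ and $d_{k+3}=Qd_k$. Since $Q$ preserves inner products, (1.3), (1.4) and the second condition of (1.2) hold for all $k$, and $\|g_k\|\in\{6,13\}$.

Let $\alpha_k$ have period three, with $\alpha_0=\alpha_1=1$ and $\alpha_2=285/(g_2^Td_2)>1$. Put
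$$x_k=\sum_{j<k}\alpha_jd_j,\qquad f_k=\delta\sum_{j<k}\alpha_jg_j^Td_j.$$
The sequence $f_k$ is periodic, because $-36-249+285=0$. The numbers $p^Td_k$ repeat the values $-6$, $-81$ and $-13-81\cdot\frac{845}{941}$. So $p^Tx_k$ falls by at least $6>\|p\|$ at every step, and any two of the points $x_k$ are more than $1$ apart.

Take a smooth function $\phi$ that equals $1$ near the origin and is supported in the ball of radius $1/2$, and define
$$f(x)=\sum_{k\ge0}\phi(x-x_k)\bigl(f_k+g_k^T(x-x_k)\bigr).$$
The terms have disjoint supports, and $f_k$ and $g_k$ are bounded. Hence $f$ is smooth and bounded, with a bounded Hessian. Finally, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$, so the first condition of (1.2) holds with equality. $\square$

## 4. Conclusions

Under (H1) and (H2), the LLYZ method with descent directions and the strong Wolfe line search satisfies $\liminf\|g_k\|=0$ for all $0<\delta<\sigma<1$. Descent is automatic for $\sigma\le1/2$ and cannot be dispensed with in general. Beyond Zoutendijk's condition, the proof uses one bound on a side of a triangle and one product of sines. It applies equally to the classical descent methods with $|\beta_k|\le\beta_k^{FR}$.
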